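# Globally optimal subsampling designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subsampling probabilities for a non-linear criterion are usually found by solving a stationarity condition. The solution is known to be globally optimal under convexity assumptions. We determine exactly which criteria, differentiable or not, make stationarity equivalent to global optimality. With replacement, the criterion must be quasi-convex in the inverse covariance matrix. For Poisson sampling without replacement, it must be quasi-convex in the covariance matrix itself. These are the end points of a family of exact conditions indexed by the largest sampling probability.

Without replacement, a stationary scheme for $p$ parameters is D-optimal if no probability exceeds $1/p$, and $\Phi_q$-optimal, $0<q<1$, if none exceeds $q$. Both thresholds are sharp, and we find the exact worst-case efficiency above them. Below the thresholds, a fixed-point iteration converges linearly to the global optimum. For $0<q<1$, the problem becomes NP-hard as soon as the threshold is exceeded. The results also correct an earlier convexity claim for D-optimality.

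## 1 Introduction

Let $\theta_0\in\mathbb R^p$ minimise an empirical risk $\sum_{i=1}^N\ell_i(\theta)$ that is too expensive to evaluate in full. We select unit $i$ a random number $S_i$ of times, where $\mathrm E[S_i]=\mu_i$ and $\sum_i\mu_i=n$, and minimise $\sum_iS_i\ell_i(\theta)/\mu_i$ instead. Let $H$ be the Hessian of the full risk at $\theta_0$, and put $a_i=H^{-1}\nabla\ell_i(\theta_0)$ and $A_i=a_ia_i^{\mathsf T}$. To first order, the resulting estimator has covariance matrix (Binder, 1983)

$$
\Gamma(\mu)=\sum_{i=1}^Nx_i(\mu)A_i,\qquad
x_i(\mu)=\begin{cases}1/\mu_i&\text{for PO-WR and MULTI},\\ 1/\mu_i-1&\text{for PO-WOR}.\end{cases}\tag{1}
$$

Here PO-WR and PO-WOR denote Poisson sampling with and without replacement, and MULTI denotes multinomial sampling. The design problem is to choose the sampling scheme $\mu$ so as to minimise a criterion $\Phi(\Gamma(\mu))$.

Linear criteria have explicit solutions; see Hájek (1959), Wang et al. (2018) and Wang et al. (2022). Determinant criteria have long been used in multivariate stratified sampling (Ghosh, 1958). More recent work treats scalar efficiency bounds (Chiba and Morikawa, 2026) and further gains from stratification (Wang et al., 2026).

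A theory for general criteria was developed by Imberg, Axelson-Fisk and Jonasson (2023). Their Proposition 1 gives stationarity conditions when the objective is differentiable, and global optimality when it is also convex in $\mu$. Their Proposition 2 asserts this convexity for L- and D-optimality. They propose a fixed-point algorithm, without a convergence guarantee for non-linear criteria. The closest later work is by Beh and Morio (2026), on importance sampling for several expectations. They show that the analogous condition is sufficient when $\Phi$ is convex, and that its form is necessary without convexity.

We replace these sufficient conditions for global optimality by a necessary and sufficient one. It covers all three designs and assumes neither convexity nor differentiability. The main step is an exact description of the covariance matrices that can compete with a stationary scheme. Table 1 shows what this gives for the criteria of Kiefer (1974). It also emerges that Proposition 2b of Imberg et al. (2023) is false for PO-WOR, and we give a counterexample and a sharp replacement.

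**Table 1.** When a stationary scheme is guaranteed to be globally optimal, for $p\ge2$. The two thresholds cannot be increased.

| Criterion | PO-WR, MULTI | PO-WOR |
|---|---|---|
| D | always | $\max_i\mu_i\le1/p$ |
| $\Phi_q$, $0<q<1$ | always | $\max_i\mu_i\le q$ |
| $\Phi_q$, $1\le q\le\infty$, including A and E | always | always |

Section 2 fixes the notation. Section 3 contains the optimality conditions and algorithms, Section 4 the hardness results, and Section 5 two examples. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Data and sampling schemes

We write $\preceq$ for the Loewner order. An *instance* consists of one of the three designs, non-zero positive semi-definite $p\times p$ matrices $A_1,\dots,A_N$ with positive definite sum, and a size $n>0$. For PO-WOR we require $n<N$. The set $\mathcal M_n$ of schemes consists of all $\mu$ with $\mu_i>0$ and $\sum_i\mu_i=n$, and with $\mu_i\le1$ in the case of PO-WOR. Allowing the $A_i$ to have any rank covers the anticipated covariance matrices of Poisson designs as well.

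A *gradient instance* has $A_i=a_ia_i^{\mathsf T}$ and $\sum_ia_i=0$. Every gradient instance comes from an estimation problem: take $\ell_i(\theta)=\|\theta+Na_i\|^2/(2N)$. Our positive results hold for all instances, and our negative results use gradient instances only.

An instance is *regular* if $\Gamma(\mu)\succ0$ throughout $\mathcal M_n$. This is automatic with replacement. For PO-WOR, the schemes with $\Gamma(\mu)\succ0$ are always dense in $\mathcal M_n$.

### 2.2 Optimality criteria

For a locally Lipschitz function, let $\partial$ denote the generalised gradient, which is the convex hull of the limits of gradients at nearby points (Clarke, 1983, Theorem 2.5.1). It reduces to the gradient for a continuously differentiable function and to the subdifferential for a convex one.

A *criterion* is a locally Lipschitz, Loewner-monotone function $\Phi$ on the positive definite matrices such that $0\notin\partial\Phi(\Gamma)$ for all $\Gamma$. By monotonicity, each $M\in\partial\Phi(\Gamma)$ is positive semi-definite. A scheme is *optimal* if it minimises $\Phi(\Gamma(\mu))$ among all $\mu\in\mathcal M_n$ with $\Gamma(\mu)\succ0$.

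Kiefer's criteria are

$$
\Phi_0(\Gamma)=(\det\Gamma)^{1/p},\qquad
\Phi_q(\Gamma)=\big(p^{-1}\operatorname{tr}\Gamma^q\big)^{1/q},\qquad
\Phi_\infty(\Gamma)=\lambda_{\max}(\Gamma).
$$

The values $q=0,1,\infty$ give D-, A- and E-optimality. For finite $q$ the gradient is $\Phi_q(\Gamma)\Gamma^{q-1}/\operatorname{tr}\Gamma^q$. The function $\Phi_q$ is concave for $q\le1$ and convex for $q\ge1$ (Pukelsheim, 1993, Chapter 6), and it extends continuously to singular matrices. The efficiency of a scheme is

$$
\operatorname{eff}_q(\mu)=\inf_{\nu\in\mathcal M_n}\Phi_q(\Gamma(\nu))\big/\Phi_q(\Gamma(\mu)).
$$

We use the Araki–Lieb–Thirring inequality (Araki, 1990). For $X,Y\succeq0$,

$$
\operatorname{tr}\big(X^{1/2}YX^{1/2}\big)^q\ge\operatorname{tr}(X^qY^q),\qquad 0<q\le1,\tag{2}
$$

and the reverse inequality holds for $q\ge1$.

## 3 Globally optimal subsampling designs

Section 3.1 defines stationarity and gives three lemmas. The optimality conditions follow in Section 3.2 and the algorithm in Section 3.3.

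### 3.1 Stationary schemes

**Definition 1 (Stationarity).** A scheme $\mu$ with $\Gamma(\mu)\succ0$ is *stationary* if there are $M\in\partial\Phi(\Gamma(\mu))$ and $\alpha>0$ such that, with $c_i=\operatorname{tr}(MA_i)$,

$$
\mu_i=\begin{cases}\sqrt{c_i/\alpha}&\text{for PO-WR and MULTI},\\ \min\{1,\sqrt{c_i/\alpha}\}&\text{for PO-WOR}.\end{cases}\tag{3}
$$

For smooth $\Phi$, these are the conditions in Proposition 1 of Imberg et al. (2023).

**Definition 2 (Level).** Every PO-WR or MULTI scheme has *level* $0$. A PO-WOR scheme has *level* $\beta\in(0,1]$ if $\max_i\mu_i\le\beta$.

The level describes only the scheme under examination. Its competitors range over all of $\mathcal M_n$.

For $\beta\in[0,1]$ and $\Gamma_0,\Gamma_1\succ0$, define

$$
g_\beta(w)=\frac{1-w}{\beta+(1-\beta)w},\qquad
\Delta_\beta(\Gamma_0,\Gamma_1)=\Gamma_0^{1/2}\,g_\beta\big(\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}\big)\,\Gamma_0^{1/2}.
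$$

Then $\Delta_1=\Gamma_0-\Gamma_1$, while for $\beta<1$

$$
(1-\beta)\Delta_\beta=\Gamma_0\big(\beta\Gamma_0+(1-\beta)\Gamma_1\big)^{-1}\Gamma_0-\Gamma_0.\tag{4}
$$

**Lemma 1 (Attainable covariance matrices).** *Let $\beta\in[0,1]$, $\Gamma_0\succ0$ and $M\succeq0$, $M\ne0$.*

*a) If a scheme $\mu$ of level $\beta$ satisfies $\Gamma(\mu)=\Gamma_0$ and (3), then $\operatorname{tr}(M\Delta_\beta(\Gamma_0,\Gamma(\nu)))\le0$ for every $\nu\in\mathcal M_n$ with $\Gamma(\nu)\succ0$.*

*b) Conversely, suppose that $\Gamma_1\succ0$ and $\operatorname{tr}(M\Delta_\beta(\Gamma_0,\Gamma_1))\le0$, and let $\eta>0$. There is a regular gradient instance with a scheme $\mu$ as in a) and a scheme $\nu$ such that $\Gamma(\nu)\preceq(1+\eta)\Gamma_1$. If $\beta>0$, the fraction $n/N$ can be made arbitrarily small.*

Thus a single scalar inequality expresses all that stationarity at level $\beta$ implies about other schemes. The next lemma compares Kiefer's criteria with scalar means.

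**Lemma 2 (Power-mean bounds).** *Let $0\le q<\infty$, $P_i\succeq0$, $\Gamma=\sum_iP_i\succ0$ and $w_i>0$. Put*

$$
\rho_i=\frac{\operatorname{tr}(\Gamma^{q-1}P_i)}{\operatorname{tr}\Gamma^q},\qquad
\langle w\rangle_r=\Big(\sum_i\rho_iw_i^r\Big)^{1/r},\qquad
\langle w\rangle_0=\prod_iw_i^{\rho_i}.
$$

*For $q\le1$,*

$$
\langle w\rangle_q\le\frac{\Phi_q(\sum_iw_iP_i)}{\Phi_q(\Gamma)}\le\langle w\rangle_1.
$$

*Both inequalities are reversed for $q\ge1$.*

A function is *quasi-convex* if its sublevel sets are convex. We need the following version of a standard first-order test (cf. Arrow and Enthoven, 1961; Aussel, 1998).

**Lemma 3 (Quasi-convexity).** *Let $h$ be locally Lipschitz on an open convex set, with $0\notin\partial h$ everywhere. Then $h$ is quasi-convex if and only if $\langle\xi,y-x\rangle<0$ whenever $h(y)<h(x)$ and $\xi\in\partial h(x)$.*

### 3.2 Optimality conditions

Our main result is the following.

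**Proposition 1 (Global optimality conditions).** *Let $\Phi$ be a criterion.*

*a) Every optimal scheme is stationary, and so is every local minimiser with $\Gamma(\mu)\succ0$.*

*b) Let $\beta\in[0,1]$. Stationary schemes of level $\beta$ are optimal in every instance if and only if*

$$
\operatorname{tr}\big(M\Delta_\beta(\Gamma_0,\Gamma_1)\big)>0
\quad\text{whenever }\Phi(\Gamma_1)<\Phi(\Gamma_0)\text{ and }M\in\partial\Phi(\Gamma_0).\tag{5}
$$

*If (5) fails, there is a counterexample among the regular gradient instances.*

*c) For PO-WR and MULTI, stationarity is equivalent to optimality in every instance if and only if $J\mapsto\Phi(J^{-1})$ is quasi-convex.*

*d) For PO-WOR, stationarity is equivalent to optimality in every instance if and only if $\Phi$ is quasi-convex.*

Part a) is the usual multiplier rule, and the new content is in b)–d). Part c) applies to every criterion $\Phi(\Gamma)=1/j(\Gamma^{-1})$ with $j$ positive, monotone, concave and homogeneous. These are the information functions of Pukelsheim (1993), and they include the D-, $\mathrm D_A$-, E-, L- and $\Phi_q$-criteria.

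Part d) is more restrictive. For $p\ge2$ it excludes D-optimality, even when the sampling fraction is small. The next result gives the true range of convexity.

**Proposition 2 (Convexity of Kiefer's criteria).** *Let $F_q(\mu)$ be $\log\det\Gamma(\mu)$ for $q=0$, $\operatorname{tr}\Gamma(\mu)^q$ for $0<q<1$, and $\Phi_q(\Gamma(\mu))$ for $1\le q\le\infty$.*

*a) $F_q$ is convex for all $q$ under PO-WR and MULTI, and for $q\ge1$ under PO-WOR.*

*b) Let $p\ge2$, $0\le q<1$ and $0<b<1$. Under PO-WOR, $F_q$ is convex on $\{\mu\in\mathcal M_n:\max_i\mu_i\le b\}$ in every instance if and only if $b\le(1+q)/2$.*

Convexity on a subset of $\mathcal M_n$ says nothing about competitors outside it. Lemma 1 controls all competitors, and gives the exact loss that a stationary scheme can incur.

**Proposition 3 (Worst-case efficiency of stationary schemes).** *Fix $p\ge2$. Let $e_q(\beta)$ be the infimum of $\operatorname{eff}_q(\mu)$ over all instances and all $\Phi_q$-stationary schemes $\mu$ of level $\beta$.*

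*a) For D-optimality, $e_0(\beta)=1$ if $\beta\le1/p$, and $e_0(\beta)=0$ otherwise.*

*b) For $0<q<1$,*

$$
e_q(\beta)=\begin{cases}1,&\beta\le q,\\[4pt] \dfrac\beta q\left(\dfrac{1-\beta}{1-q}\right)^{(1-q)/q},&\beta>q.\end{cases}
$$

*c) For $1\le q\le\infty$, $e_q(\beta)=1$ for all $\beta$.*

*The infimum is the same over regular gradient instances.*

The thresholds for global optimality thus differ from those for convexity. For example, a D-stationary scheme with all probabilities below $1/2$ is a local minimiser by Proposition 2. When $p\ge3$, its efficiency can nevertheless be arbitrarily close to zero.

### 3.3 Optimal sampling schemes

Algorithm 1 modifies the fixed-point iteration of Imberg et al. (2023) in two ways. The step is damped when $q>1$, and the probabilities are capped below one for PO-WOR. For a gradient instance, the coefficients $c_i$ cost $O(Np^2)$ operations per step, together with one $p\times p$ eigendecomposition.

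> **Algorithm 1.** Fixed-point iteration for $\Phi_q$-optimality.
>
> **Input:** an instance and $q\in[0,\infty)$. For PO-WOR, we require $q<1$ and a cap $b$ with $n/N<b<(1+q)/2$.
>
> Start from $\mu^{(0)}_i=n/N$. For $t=0,1,\dots$:
>
> 1. Compute $c_i=\operatorname{tr}\big(\Gamma(\mu^{(t)})^{q-1}A_i\big)$.
> 2. For PO-WR and MULTI, take $\mu_i^{(t+1)}\propto\big((\mu_i^{(t)})^{r-1}c_i\big)^{1/(r+1)}$ with sum $n$, where $r=\max\{q,1\}$.
> 3. For PO-WOR, take $\mu_i^{(t+1)}=\min\{b,\sqrt{c_i/\alpha}\}$, with $\alpha$ chosen so that the sum is $n$.

For two schemes, let $d(\mu,\nu)$ be the difference between the largest and the smallest of the numbers $\log(x_i(\mu)/x_i(\nu))$. This distance satisfies the triangle inequality.

**Proposition 4 (Convergence).**

*a) For PO-WR and MULTI,*

$$
\operatorname{eff}_q(\mu^{(t)})\ge N^{-\gamma^t},\qquad
\gamma=\begin{cases}(1-q)/2,&0\le q\le1,\\ 1-1/q,&q\ge1.\end{cases}
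$$

*b) For the same designs and $N\ge2$, let $\varepsilon>0$ and $q=\max\{1,2\varepsilon^{-1}\log p\}$. Then $\operatorname{eff}_\infty(\mu^{(t)})\ge e^{-\varepsilon}$ once $t\ge q\log(2\varepsilon^{-1}\log N)$.*

*c) For PO-WOR, suppose that there is a stationary scheme $\mu^*$ of level $b$. With $\gamma=(1-q)/(2(1-b))<1$,*

$$
d(\mu^{(t)},\mu^*)\le\delta_t:=\frac{\gamma^t}{1-\gamma}\,d(\mu^{(0)},\mu^{(1)}),
\qquad
\operatorname{eff}_q(\mu^{(t)})\ge e^{-\delta_t}\operatorname{eff}_q(\mu^*).
$$

The bounds in a) and b) do not depend on the values of the data. In c), the choice $b=q>0$ gives $\gamma=1/2$. The choice $q=0$, $b=1/p$ with $p\ge3$ gives $\gamma\le3/4$. In both cases the limit is globally optimal by Proposition 3.

The case $q=0$ of a) is known in another form. The D-optimal scheme with replacement is proportional to the $\ell_1$ Lewis weights of the $a_i$, and the iteration is that of Cohen and Peng (2015). Dragomir and Nesterov (2023) extended it to higher rank. Our proofs for $q<1$ adapt this contraction argument, which Chu et al. (2025) also adapted to matrix powers. Damping by an exponent is familiar from multiplicative algorithms in classical design (Yu, 2010).

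## 4 A complexity perspective on optimal subsampling designs

Above the thresholds of Proposition 3, one might hope that some other efficient method finds the optimum. The next result limits this possibility. Inputs and outputs are rational numbers.

**Proposition 5 (Hardness without replacement).** *Consider PO-WOR gradient instances, with $p$ part of the input.*

*a) Fix a rational $q\in(0,1)$ and $\beta\in(q,1]$. For some constant $C$, it is NP-hard to find a scheme with $\operatorname{eff}_q\ge1-N^{-C}$, even among instances that have a stationary scheme of level $\beta$.*

*b) Fix $\beta\in(0,1]$. It is NP-hard to find a scheme with $\operatorname{eff}_0\ge2^{-N}$, even among regular instances that have a stationary scheme of level $\beta$.*

For $0<q<1$, the level $q$ is therefore also a sharp computational threshold. If an instance has a stationary scheme of level $q$, that scheme is optimal, and each step of Algorithm 1 halves the error bound. At any fixed higher level, inverse-polynomial accuracy is NP-hard to attain.

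## 5 Examples

### 5.1 A stationary scheme that is not D-optimal

Take PO-WOR with $p=2$ and $n=3$. Let the eight vectors $a_i$ be $\pm14e_k$ and $\pm e_k$, $k=1,2$, where $e_k$ are the coordinate vectors. Each axis carries four units, so the instance is regular, as assumed in Proposition 2b of Imberg et al. (2023). Table 2 gives two schemes.

**Table 2.** Sampling probabilities and covariance matrices for two schemes of size $3$.

| Scheme | $\pm14e_1$ | $\pm e_1$ | $\pm14e_2$ | $\pm e_2$ | $\Gamma$ | $\det\Gamma$ |
|---|---|---|---|---|---|---|
| $\mu$ | 0.70 | 0.05 | 0.70 | 0.05 | $\operatorname{diag}(206,206)$ | 42,436 |
| $\nu$ | 1.00 | 0.05 | 0.42 | 0.03 | $\operatorname{diag}(38,606)$ | 23,028 |

The scheme $\mu$ is stationary, since $\Gamma(\mu)$ is a multiple of the identity and $\mu_i\propto\|a_i\|$. It is also the output of the uncapped iteration started from equal probabilities. Yet its D-efficiency is below $0.74$, so $\log\det\Gamma$ is not convex on $\mathcal M_n$.

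The error in the earlier proof lies in the powers of $1-\mu_i$ in the Hessian for PO-WOR. The statement for sampling with replacement is correct.

### 5.2 The need for damping

Take PO-WR with vectors $\pm e_1,\pm e_2$, and a scheme with value $t_k$ on $\pm e_k$. The undamped update $\mu_i\propto\sqrt{c_i}$ multiplies $\log(t_1/t_2)$ by $(1-q)/2$. For $q\ge3$ it therefore fails to converge unless $t_1=t_2$.

Imberg et al. (2023) observed divergence for $q=5$, $q=10$ and E-optimality, and attributed the last to non-convexity. All three objectives are convex by Proposition 2. The example shows that the length of the step is enough to cause divergence.

## 6 Discussion

Condition (5) identifies all criteria for which a stationary subsampling scheme can be relied on to be globally optimal. With replacement, it admits the standard criteria of optimal design. Without replacement, D-optimality needs an additional check, and $\max_i\mu_i\le1/p$ is the best check based on the largest probability alone.

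Like the theory they extend, these results concern the first-order covariance matrix (1). They do not account for error in a pilot estimate of $\theta_0$. The complexity of D-optimality also remains open at levels that exceed $1/p$ but tend to zero with $p$.

## A Proofs

We first collect some elementary facts. With $s=\beta+(1-\beta)w$,

$$
\frac{\partial g_\beta(w)}{\partial w}=-\frac1{s^2},\qquad
\frac{\partial g_\beta(w)}{\partial\beta}=-\frac{(1-w)^2}{s^2},\qquad
(1-\beta)g_\beta(w)=\frac1s-1.\tag{6}
$$

Let $f_0(t)=\log(1/t-1)$, and let $f_q(t)=(1/t-1)^q$ for $0<q<1$. On $(0,1)$,

$$
f_0''(t)=\frac{1-2t}{t^2(1-t)^2},\qquad
f_q''(t)=q\,t^{-4}(1/t-1)^{q-2}(1+q-2t).\tag{7}
$$

For $0<q<1$, the ratio $f_q(t)/(1-t)=t^{-q}(1-t)^{q-1}$ has its unique minimum at $t=q$. Hence

$$
f_q(t)\ge\sigma(1-t)\quad\text{on }(0,1],\qquad \sigma=\frac{f_q(q)}{1-q},\tag{8}
$$

with equality only at $t=q$ and $t=1$.

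Finally, $\Phi_q(\Gamma(\mu))$ attains its minimum for sampling with replacement. The same is true for PO-WOR under any feasible cap $b<1$. In both cases $\Gamma(\mu)$ is bounded below by a fixed positive definite matrix, and its largest eigenvalue diverges if some $\mu_i\to0$.

### A.1 Proof of Lemma 1

**Proof of a)** First let $\beta=1$. By (3), $\mu_i$ minimises $c_i/t+\alpha t$ over $t\in(0,1]$. Summing over $i$ and using $\sum_i\nu_i=\sum_i\mu_i$ gives $\operatorname{tr}(M\Gamma(\nu))\ge\operatorname{tr}(M\Gamma_0)$, as required.

Now let $\beta<1$. Put $P_i=x_i(\mu)A_i$ and $w_i=x_i(\nu)/x_i(\mu)$, so that $\Gamma_0=\sum_iP_i$ and $\Gamma(\nu)=\sum_iw_iP_i$. For PO-WOR,

$$
\operatorname{tr}(MP_i)=\alpha\mu_i(1-\mu_i),\qquad
\nu_i-\mu_i=\mu_i(1-\mu_i)\,g_{\mu_i}(w_i),\tag{9}
$$

and $g_{\mu_i}\ge g_\beta$ by (6). With replacement, $\operatorname{tr}(MP_i)=\alpha\mu_i$ and $\nu_i-\mu_i=\mu_ig_0(w_i)$. In either case,

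$$
\sum_i\operatorname{tr}(MP_i)\,g_\beta(w_i)\le\alpha\sum_i(\nu_i-\mu_i)=0.\tag{10}
$$

The numbers $s_i=\beta+(1-\beta)w_i$ are positive, and

$$
\sum_i\begin{pmatrix}s_iP_i&P_i\\ P_i&P_i/s_i\end{pmatrix}\succeq0.
$$

Taking the Schur complement gives

$$
\sum_iP_i/s_i\succeq\Gamma_0\big(\beta\Gamma_0+(1-\beta)\Gamma(\nu)\big)^{-1}\Gamma_0.
$$

By (4) and (6), this says that $\Delta_\beta(\Gamma_0,\Gamma(\nu))\preceq\sum_ig_\beta(w_i)P_i$. The claim follows from (10).

**Proof of b)** Let $w_k$ and $o_k$ be the eigenvalues and orthonormal eigenvectors of $\Gamma_0^{-1/2}\Gamma_1\Gamma_0^{-1/2}$. Put $u_k=\Gamma_0^{1/2}o_k$ and $m_k=u_k^{\mathsf T}Mu_k$. Then

$$
\Gamma_0=\sum_ku_ku_k^{\mathsf T},\qquad
\Gamma_1=\sum_kw_ku_ku_k^{\mathsf T},\qquad
\operatorname{tr}(M\Delta_\beta)=\sum_km_kg_\beta(w_k).\tag{11}
$$

Multiply every $w_k$ by $1+\eta/2$. Since $\sum_km_k>0$, the last sum becomes strictly negative. Next rotate the basis $(o_k)$ slightly, so that none of its vectors lies in the proper subspace $\ker(\Gamma_0^{1/2}M\Gamma_0^{1/2})$. If $\beta=1$, also decrease $\beta$ slightly, noting that every PO-WOR scheme has level $1$. We may thus assume that $\beta<1$, that $\Gamma_0=\sum_ku_ku_k^{\mathsf T}$, and that

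$$
m_k>0\ \text{ for all }k,\qquad
\sum_km_kg_\beta(w_k)<0,\qquad
\Gamma_2:=\sum_kw_ku_ku_k^{\mathsf T}\preceq(1+\eta)\Gamma_1.
$$

We construct $p$ groups of units such that group $k$ contributes $u_ku_k^{\mathsf T}$ to $\Gamma(\mu)$. Define $\nu'$ by $x_i(\nu')=w_kx_i(\mu)$ in group $k$, so that $\Gamma(\nu')=\Gamma_2$. It suffices to arrange that $\sum_i\nu'_i<n$. Increasing coordinates of $\nu'$ then gives $\nu\in\mathcal M_n$ with $\Gamma(\nu)\preceq\Gamma_2$.

If $\beta=0$, take any $n$ and let group $k$ have two units, with

$$
\mu_i=\frac{nm_k}{2\sum_jm_j},\qquad a_i=\pm\sqrt{\mu_i/2}\,u_k.
$$

Then $\Gamma(\mu)=\Gamma_0$ and $c_i=\mu_i^2\sum_jm_j/n$, so (3) holds. The sum $\sum_i(\nu_i'-\mu_i)$ is a positive multiple of $\sum_km_kg_0(w_k)$, and hence negative.

If $0<\beta<1$, take $T>0$ and write

$$
Tm_k=2L_k\beta(1-\beta)+r_k,\qquad L_k\in\{0,1,\dots\},\quad 0<r_k\le2\beta(1-\beta)\le\tfrac12.
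$$

For a large integer $K$, let $t_k\le\min\{\beta,1/2\}$ solve $2Kt_k(1-t_k)=r_k$. Group $k$ has $2L_k$ units with $\mu_i=\beta$ and $2K$ units with $\mu_i=t_k$. Their vectors are $a_i=\pm\mu_iu_k/\sqrt{Tm_k}$, in opposite pairs. Set $n=\sum_i\mu_i$.

Within group $k$ we have $\sum_i\mu_i(1-\mu_i)=Tm_k$, so $\Gamma(\mu)=\Gamma_0$. Also $c_i=\mu_i^2/T$, which gives (3). By the second identity in (9),

$$
\sum_i(\nu_i'-\mu_i)=T\sum_km_kg_\beta(w_k)+\sum_kr_k\big(g_{t_k}(w_k)-g_\beta(w_k)\big).
$$

The last sum is bounded independently of $T$ and $K$, since $g_1\le g_t\le g_0$ for $t\in[0,1]$. Fix $T$ so large that the whole expression is negative.

As $2Kt_k\le1$, the size $n$ stays bounded when $K\to\infty$. Hence $n/N\to0$. Once $2K>n$, every scheme leaves a unit in each group with probability below one, so the instance is regular. ∎

### A.2 Proof of Lemma 2

The tangent plane to $\Phi_q$ at $\Gamma$, evaluated at $\sum_iw_iP_i$, has value $\Phi_q(\Gamma)\langle w\rangle_1$. Concavity or convexity therefore gives the comparison with $\langle w\rangle_1$.

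For the other comparison, let $q>0$ and write each $P_i$ as a sum of matrices $b_jb_j^{\mathsf T}$. Let $B$ have all the $b_j^{\mathsf T}$ as its rows. Let $W$ be diagonal, with entry $w_i$ in the rows belonging to $P_i$, and put $G=BB^{\mathsf T}$. Since $B^{\mathsf T}B=\Gamma$, the singular value decomposition gives $G^q=B\Gamma^{q-1}B^{\mathsf T}$. Consequently,

$$
\operatorname{tr}\Big(\sum_iw_iP_i\Big)^q=\operatorname{tr}\big(W^{1/2}GW^{1/2}\big)^q,\qquad
\operatorname{tr}(W^qG^q)=\sum_iw_i^q\operatorname{tr}(\Gamma^{q-1}P_i).
$$

Apply (2) or its reverse. The case $q=0$ follows by letting $q\downarrow0$. ∎

### A.3 Proof of Lemma 3

Let $h$ be quasi-convex and $h(y)<h(x)$. For $x'$ near $x$, we have $h\le h(x')$ on the segment from $x'$ to $y$. Thus $\langle\nabla h(x'),y-x'\rangle\le0$ whenever the gradient exists. Taking limits and convex combinations gives $\langle\xi,y-x\rangle\le0$ for $\xi\in\partial h(x)$. The same holds with $y+\varepsilon\xi$ in place of $y$, for small $\varepsilon>0$. Since $\xi\ne0$, the inequality for $y$ is strict.

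If $h$ is not quasi-convex, its maximum on some segment $[y,z]$ is attained at an interior point $x$ with $h(x)>\max\{h(y),h(z)\}$. Fermat's rule and the chain rule (Clarke, 1983, Proposition 2.3.2 and Theorem 2.3.10) give $\xi\in\partial h(x)$ with $\langle\xi,y-x\rangle=0$. So the stated condition fails. ∎

### A.4 Proof of Proposition 1

**Proof of a)** By the chain rule, every generalised gradient of $\Phi\circ\Gamma$ at $\mu$ has coordinates $-c_i/\mu_i^2$ for some $M\in\partial\Phi(\Gamma(\mu))$. At a local minimiser, the negative of one such vector is normal to $\mathcal M_n$ (Clarke, 1983, corollary to Proposition 2.4.3). Hence there is an $\alpha$ with $c_i=\alpha\mu_i^2$, except that only $c_i\ge\alpha$ is required for PO-WOR units with $\mu_i=1$.

Since $\sum_ix_i(\mu)c_i=\operatorname{tr}(M\Gamma(\mu))>0$, some unit has both $x_i(\mu)>0$ and $c_i>0$. Thus $\alpha>0$, and (3) follows.

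**Proof of b)** If (5) holds, Lemma 1a excludes any scheme better than a stationary scheme of level $\beta$. If (5) fails at $\Gamma_0,\Gamma_1,M$, choose $\eta>0$ with $\Phi((1+\eta)\Gamma_1)<\Phi(\Gamma_0)$. Lemma 1b then gives a stationary scheme of level $\beta$ and a strictly better competitor.

**Proof of c)** Put $\Psi(J)=\Phi(J^{-1})$ and $J_k=\Gamma_k^{-1}$. Inversion is a diffeomorphism, so $\partial\Psi(J_0)$ consists of the non-zero matrices $\xi=-\Gamma_0M\Gamma_0$ with $M\in\partial\Phi(\Gamma_0)$. By (4),

$$
\langle\xi,J_1-J_0\rangle=-\operatorname{tr}\big(M\Delta_0(\Gamma_0,\Gamma_1)\big).
$$

Now apply b) with $\beta=0$, and Lemma 3 with $h=\Psi$.

**Proof of d)** We have $\langle M,\Gamma_1-\Gamma_0\rangle=-\operatorname{tr}(M\Delta_1(\Gamma_0,\Gamma_1))$. Apply b) with $\beta=1$, and Lemma 3 with $h=\Phi$. ∎

### A.5 Proof of Proposition 2

For $q\ge1$, the function $\Phi_q$ is convex and monotone, and $\mu\mapsto\Gamma(\mu)$ is convex in the Loewner order. Their composition is convex.

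Let $0\le q<1$ and consider PO-WOR schemes with all probabilities below one. Lemma 2, with $P_i=x_i(\mu)A_i$ and $w_i=x_i(\nu)/x_i(\mu)$, gives coefficients $\kappa_i(\mu)\ge0$ such that

$$
F_q(\nu)\ge F_q(\mu)+\sum_i\kappa_i(\mu)\big(f_q(\nu_i)-f_q(\mu_i)\big).
$$

Equality holds at $\nu=\mu$. If $b\le(1+q)/2$, then (7) shows that $F_q$ is a supremum of convex functions on the capped set. With replacement, the same argument applies with $f_q(t)$ replaced by $t^{-q}$ or $-\log t$, which are convex for all $t>0$.

For the converse in b), take the vectors $\pm e_1,\dots,\pm e_p$, with probability $t_k$ on $\pm e_k$. Then $F_q$ is an increasing affine function of $\sum_kf_q(t_k)$. Choose $t\in((1+q)/2,b)$ and $n=2pt$. By (7), $F_q$ is strictly concave along $(t+s,t-s,t,\dots,t)$ for small $|s|$. ∎

### A.6 Proof of Proposition 3

Part c) follows from Proposition 1, because $\Phi_q$ is convex for $q\ge1$ and, by (6), condition (5) at $\beta=1$ implies it at every $\beta$.

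Let $q<1$. The two parts of Lemma 1 and the homogeneity of $\Phi_q$ give

$$
e_q(\beta)=\inf\Big\{\frac{\Phi_q(\Gamma_1)}{\Phi_q(\Gamma_0)}:\ \operatorname{tr}\big(\Gamma_0^{q-1}\Delta_\beta(\Gamma_0,\Gamma_1)\big)\le0\Big\},\tag{12}
$$

whether we use all instances or only regular gradient instances. This quantity lies in $[0,1]$ and is non-increasing in $\beta$ by (6). It therefore suffices to prove the formulas for $0<\beta<1$.

Use the decomposition (11), and put

$$
\rho_k=\frac{u_k^{\mathsf T}\Gamma_0^{q-1}u_k}{\operatorname{tr}\Gamma_0^q},\qquad
t_k=\frac{\beta}{\beta+(1-\beta)w_k}\in(0,1).
$$

Then $w_k=(1/t_k-1)/(1/\beta-1)$. By (6), the constraint in (12) becomes

$$
\sum_k\rho_kt_k\le\beta.\tag{13}
$$

**Proof of a)** Here $\rho_k=1/p$, and the ratio in (12) is $(\prod_kw_k)^{1/p}$. If $\beta=1/p$, then (13) and the inequality of arithmetic and geometric means give

$$
1-t_k\ge\sum_{j\ne k}t_j\ge(p-1)\prod_{j\ne k}t_j^{1/(p-1)}.
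$$

Multiplying over $k$ yields $\prod_k(1/t_k-1)\ge(p-1)^p$, that is, $\prod_kw_k\ge1$. Thus $e_0(\beta)=1$ for $\beta\le1/p$.

If $\beta>1/p$, take $t_2=\dots=t_p=(p\beta-1)/(p-1)$ and let $t_1\uparrow1$. Then (13) holds and $\prod_kw_k\to0$.

**Proof of b)** Let $\hat f$ equal $f_q$ on $(0,q]$ and $\sigma(1-t)$ on $[q,1]$. By (7) and (8), $\hat f$ is convex, decreasing and at most $f_q$. Lemma 2 with $P_k=u_ku_k^{\mathsf T}$, followed by Jensen's inequality and (13), gives

$$
\Big(\frac{\Phi_q(\Gamma_1)}{\Phi_q(\Gamma_0)}\Big)^q
\ge\frac{\sum_k\rho_kf_q(t_k)}{f_q(\beta)}
\ge\frac{\hat f(\beta)}{f_q(\beta)}.\tag{14}
$$

The last ratio is $1$ for $\beta\le q$. For $\beta>q$ it equals $(\beta/q)^q\big((1-\beta)/(1-q)\big)^{1-q}$.

To see that this is sharp, take $\Gamma_0$ and $\Gamma_1$ diagonal. The first inequality in (14) is then an equality, and $\rho$ can be any positive probability vector. Choose $\rho_1=(\beta-q)/(1-q)$ and $t_2=\dots=t_p=q$, and let $t_1\uparrow1$. Then (13) holds, and the second inequality becomes an equality in the limit. ∎

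### A.7 Proof of Proposition 4

Write $\mu$ for the current scheme and $\mu^+$ for the next. Quantities evaluated at $\mu^*$ carry a star.

**Proof of a)** By scaling, assume $n=1$. Let $\mu^*$ be optimal, and put $\rho_i=c_i/(\mu_i\operatorname{tr}\Gamma^q)$. Lagrange multipliers show that $\mu^+$ minimises the convex function

$$
\nu\mapsto\sum_i\rho_i(\mu_i/\nu_i)^r\qquad\text{over }\nu_i>0,\quad\sum_i\nu_i\le1.\tag{15}
$$

Coordinatewise weighted geometric means of $\mu$ and $\mu^*$ are feasible in (15), by Hölder's inequality. Also $\mu^*\le N\mu^{(0)}$, so $\operatorname{eff}_q(\mu^{(0)})\ge1/N$.

Let $q\ge1$. Compare $\mu^+$ with $\nu_i=\mu_i^{1-1/q}(\mu_i^*)^{1/q}$ in (15), and use both bounds of Lemma 2:

$$
\Big(\frac{\Phi_q(\Gamma(\mu^+))}{\Phi_q(\Gamma)}\Big)^q
\le\sum_i\rho_i\Big(\frac{\mu_i}{\mu_i^+}\Big)^q
\le\sum_i\rho_i\frac{\mu_i}{\mu_i^*}
\le\operatorname{eff}_q(\mu).
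$$

Thus $\operatorname{eff}_q(\mu^+)\ge\operatorname{eff}_q(\mu)^{1-1/q}$, and the claim follows by induction.

Let $q\le1$. Now $\mu_i^+=\sqrt{\mu_i\rho_i}/Z$, where $Z=\sum_i\sqrt{\mu_i\rho_i}$ and $Z^2$ is the minimum in (15). Comparison with $\nu_i=\mu_i^{1-q}(\mu_i^*)^q$ and Lemma 2 give

$$
Z^2\le\sum_i\rho_i(\mu_i/\mu_i^*)^q\le\operatorname{tr}(\Gamma^*)^q/\operatorname{tr}\Gamma^q.
$$

For $q=0$, the last two expressions both equal one.

Suppose that $\mu^*\le R\mu$, so that $\Gamma\preceq R\Gamma^*$. The function $s\mapsto s^{q-1}$ is operator decreasing, so $c_i\ge R^{q-1}c_i^*$. Stationarity of $\mu^*$ means that $\rho^*=\mu^*$. Therefore

$$
(\mu_i^+)^2=\frac{c_i}{Z^2\operatorname{tr}\Gamma^q}
\ge R^{q-1}\frac{c_i^*}{\operatorname{tr}(\Gamma^*)^q}
=R^{q-1}(\mu_i^*)^2.
$$

Hence $\mu^*\le R^{\gamma}\mu^+$. Starting from $R=N$, we obtain $\Gamma(\mu^{(t)})\preceq N^{\gamma^t}\Gamma^*$.

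**Proof of b)** Since $\Phi_q\le\Phi_\infty\le p^{1/q}\Phi_q$, part a) gives

$$
-\log\operatorname{eff}_\infty(\mu^{(t)})\le q^{-1}\log p+e^{-t/q}\log N\le\varepsilon.
$$

**Proof of c)** Let $l$ and $u$ be the minimum and maximum of $\log(x_i(\mu)/x_i(\mu^*))$. Then $e^l\Gamma^*\preceq\Gamma\preceq e^u\Gamma^*$, and so

$$
-(1-q)u\le\log(c_i/c_i^*)\le-(1-q)l.
$$

Since $\mu_i^*\propto\sqrt{c_i^*}$, the numbers $z_i=\log\big(\sqrt{c_i/\alpha}/\mu_i^*\big)$ lie in an interval $I$ of length $(1-q)d(\mu,\mu^*)/2$. As $\mu_i^*\le b$, the number $\log(\mu_i^+/\mu_i^*)$ lies between $0$ and $z_i$.

The two schemes have the same sum. Unless they coincide, these logarithms take both signs. Then $0\in I$, and all of them lie in $I$. The derivative of $\log(1/t-1)$ with respect to $\log t$ is $-1/(1-t)$. By the mean value theorem, all the numbers $\log(x_i(\mu^+)/x_i(\mu^*))$ lie in $-I/(1-b)$. Hence

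$$
d(\mu^+,\mu^*)\le\gamma\,d(\mu,\mu^*).
$$

The triangle inequality now gives $d(\mu^{(0)},\mu^*)\le d(\mu^{(0)},\mu^{(1)})/(1-\gamma)$, which proves the first bound. Equality of the sums also implies $l\le0$, so that $\Gamma(\mu)\preceq e^{d(\mu,\mu^*)}\Gamma^*$. This proves the second. ∎

### A.8 Proof of Proposition 5

**Proof of a)** We reduce from the NP-complete problem of deciding whether a graph on $m$ vertices has a clique of size $k$, where $2\le k\le m$ (Karp, 1972). Fix $b$ with $q<b<\min\{\beta,(1+q)/2\}$, and write $f=f_q$. By adding $O(m)$ vertices adjacent to all others and increasing $k$ by the same number, we may assume that

$$
\bar t:=1-(1-q)k/m\in[q,(q+b)/2].
$$

Below, $\tilde O(s)$ denotes a quantity bounded in absolute value by $s$ times a polynomial in $m$ that depends only on $q$ and $b$. We take $\varepsilon=m^{-K}$ for a sufficiently large integer constant $K$.

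*The instance.* Let $B$ be the adjacency matrix and $d_v$ the degree of vertex $v$. Put

$$
a_v=(1-\varepsilon^2d_v/8)\big(e_v+\tfrac\varepsilon2Be_v\big)\in\mathbb Q^m.
$$

Use the $N=2m$ vectors $\pm a_v$, with $n=2m\bar t$. The Gram matrix $G$ of the $a_v$ satisfies $G_{vv}=1+\tilde O(\varepsilon^4)$ and $G_{uv}=\varepsilon B_{uv}+\tilde O(\varepsilon^2)$ for $u\ne v$. In particular, the vectors span $\mathbb R^m$.

For a set $S$ of vertices, let $G_S$ be the principal submatrix, $d_S(v)$ the degree of $v$ within $S$, and $E(S)$ the number of edges within $S$. With $\tau=q(1-q)$, the binomial series gives

$$
(G_S^q)_{vv}=1-\tfrac12\tau\varepsilon^2d_S(v)+\tilde O(\varepsilon^3).\tag{16}
$$

Averaging the probabilities of $a_v$ and $-a_v$ does not increase $\Gamma$. We may therefore work with a common value $t_v$ for each pair, where $\sum_v(1-t_v)=(1-q)k$. Put $X=\operatorname{diag}(1/t_v-1)$. Dropping the units outside $S$ and applying (2), we get

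$$
F(t):=2^{-q}\operatorname{tr}\Gamma^q=\operatorname{tr}\big(X^{1/2}GX^{1/2}\big)^q\ge\sum_{v\in S}f(t_v)(G_S^q)_{vv}.\tag{17}
$$

*Existence of a stationary scheme of level $\beta$.* Minimise the objective under the cap $b$, choosing a minimiser that is constant on pairs. Since $\|G-I\|=\tilde O(\varepsilon)$, we have $F(t)=(1+\tilde O(\varepsilon))\sum_vf(t_v)$. Comparison with the constant scheme gives $\sum_vf(t_v)\le mf(\bar t)+\tilde O(\varepsilon)$.

By (7), $f''$ is bounded below by a positive constant on $(0,b]$. Since the $t_v$ have mean $\bar t$, it follows that $t_v=\bar t+\tilde O(\sqrt\varepsilon)<b$ for all $v$. The cap is inactive, so the scheme is stationary by Proposition 1a.

*Recovery of a clique.* Suppose that the graph has a $k$-clique. Giving probability $q$ to its vertices and $1$ to all others is feasible. By (16), any scheme $t$ with efficiency at least $1-\varepsilon^3$ therefore satisfies

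$$
F(t)\le kf(q)-\tau f(q)\varepsilon^2\binom k2+\tilde O(\varepsilon^3).\tag{18}
$$

Let $h(t)=f(t)-\sigma(1-t)$, which is non-negative by (8), and note that $\sigma\sum_v(1-t_v)=kf(q)$. Combining (16)–(18), with $S$ the set of all vertices, gives $\sum_vh(t_v)=\tilde O(\varepsilon^2)$.

The only zeros of $h$ are $q$ and $1$. Moreover, $h''(q)>0$, $h(t)\to\infty$ as $t\downarrow0$, and $h(t)/(1-t)^q\to1$ as $t\uparrow1$. Hence there is a constant $c>0$ with

$$
h(t)\ge c(t-q)^2\quad\text{for }t\le\tfrac{1+q}2,\qquad
h(t)\ge c(1-t)^q\quad\text{for }t\ge\tfrac{1+q}2.
$$

Now let $S=\{v:t_v\le(1+q)/2\}$. Then $t_v=q+\tilde O(\varepsilon)$ on $S$, and $1-t_v=\tilde O(\varepsilon^{2/q})$ outside $S$. The size constraint gives $|S|=k+\tilde O(\varepsilon)$, so $|S|=k$. By (8),

$$
\sum_{v\in S}f(t_v)\ge\sigma\sum_{v\in S}(1-t_v)=kf(q)+\tilde O(\varepsilon^{2/q}).
$$

Applying (16) and (17) to this set yields

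$$
F(t)\ge kf(q)-\tau f(q)\varepsilon^2E(S)+\tilde O(\varepsilon^3+\varepsilon^{2/q}).
$$

Comparison with (18) shows that $E(S)\ge\binom k2+\tilde O(\varepsilon+\varepsilon^{2/q-2})$. Since $q<1$, the error is smaller than one when $K$ is large. Thus $S$ is a $k$-clique.

A scheme with efficiency at least $1-N^{-3K}\ge1-\varepsilon^3$ therefore decides the clique problem: average within pairs, form $S$, and test whether it is a $k$-clique.

**Proof of b)** Given non-zero vectors $z_1,\dots,z_m\in\mathbb Z^d$ with $m>d$, it is NP-hard to decide whether some $d$ of them are linearly dependent (Khachiyan, 1995).

*The instance.* Fix a rational $b$ with $0<b\le\min\{\beta,1/2\}$. Set

$$
n=2(m-d)+1,\qquad p=d+\lceil3n/b\rceil,\qquad N=2m+2np,
$$

$$
U=2N\Big(n+\sum_j\|z_j\|^2\Big),\qquad \delta=\big(2^{N+1}(n+1)U\big)^{-p}.
$$

Embed the $z_j$ in the first $d$ coordinates of $\mathbb R^p$. The instance consists of the vectors $\pm z_j$, together with $n$ copies of each of $\pm\delta e_1,\dots,\pm\delta e_p$. It has polynomial encoding length. It is regular, because each axis carries at least $2n$ units.

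*Existence of a stationary scheme of level $\beta$.* Minimise $\log\det\Gamma$ under the cap $b$, which is feasible since $Nb>n$. With $c_i=a_i^{\mathsf T}\Gamma^{-1}a_i$, the multiplier rule gives $\alpha>0$ such that $c_i\ge\alpha\mu_i^2$, with equality when $\mu_i<b$.

The numbers $x_ic_i$ are at most one and sum to $p$. At most $n/b$ units are at the cap, and every other unit has $x_ic_i\le\alpha\mu_i$. Hence $p\le\alpha n+n/b$, so $\alpha>2/b$. A unit at the cap would have $x_ic_i\ge\alpha b(1-b)>1$, which is impossible. The minimiser is therefore stationary.

*The dependent case.* Suppose that $\{z_j\}_{j\in J}$ is dependent and $|J|=d$. Give probability one to the $n-1$ units $\pm z_j$ with $j\notin J$, and divide the remaining mass equally among the other units. Then

$$
\Gamma\preceq2N\sum_{j\in J}z_jz_j^{\mathsf T}+2nN\delta^2I.
$$

The first term has rank at most $d-1$, so $\det\Gamma\le U^p\delta^{2(p-d+1)}$.

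*The independent case.* Suppose that every $d$ of the vectors are independent. In any scheme, at most $n$ units have probability above $(n+1)/(n+2)$, and all other units have $x_i\ge1/(n+1)$. The latter include one of the units $\pm\delta e_k$ for each $k$. They also include a member of at least $m-\lfloor n/2\rfloor=d$ of the pairs $\pm z_j$. For some $J$ with $|J|=d$, we thus have

$$
\Gamma\succeq\frac1{n+1}\Big(\sum_{j\in J}z_jz_j^{\mathsf T}+\delta^2I\Big).
$$

A non-zero integer determinant has absolute value at least one, so $\det\Gamma\ge(n+1)^{-p}\delta^{2(p-d)}$.

In the dependent case, a scheme with D-efficiency at least $2^{-N}$ has

$$
\det\Gamma\le2^{Np}U^p\delta^{2(p-d+1)}<(n+1)^{-p}\delta^{2(p-d)}.
$$

Computing this determinant therefore distinguishes the two cases. ∎
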